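\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Rf}{R_{\mathrm{f}}}
\newcommand{\BE}{\mathrm{B}_{\mathrm{ERM}}}
\newcommand{\BP}{\mathrm{B}_{\mathrm{PR}}}
\newcommand{\eerm}{\hat{\varepsilon}_{\mathrm{ERM}}}
\newcommand{\eig}{\hat{\varepsilon}_{ig}}
\newcommand{\eu}{\hat{\varepsilon}_{u}}

\title{A Short Proof of the Exact Capacity Limit of Privileged ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Privileged ERM, an algorithm of \citet{PV} for learning with extra features that are seen only during training. Let $d$ be the VC dimension of the hypothesis class, and let $d^*$ be that of the privileged class. \citet{SS} proved that under the zero-one loss, their error bound for Privileged ERM can be as good as the standard ERM bound only if $d^*\le 2.25\,d+o(1)$. We give a self-contained proof of a few lines, based on the subadditivity of the square root. It yields the stronger conclusion $d^*<d$, for every sample and every confidence level, with no asymptotic term. We further show that this is the best possible condition on $d$ and $d^*$.
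\end{abstract}

\section{INTRODUCTION}

A supervised learner usually sees the same features during training and during prediction. In \emph{Learning Using Privileged Information} \citep{VV}, each training example comes with further features, which the final classifier will not receive. For instance, a training set may record which annotator supplied each label. This record cannot be used to classify a new example, but it can tell the learner which labels to distrust.

The Privileged ERM algorithm of \citet{PV} exploits such features by fitting two functions together. In the binary case, one is a classifier from a class $\cH$ of VC dimension $d$. The other comes from a class $\Phi$ of VC dimension $d^*$, and uses the privileged features to select training examples to ignore. \citet{SS} derived an error bound $\BP$ for this algorithm and compared it with the standard bound $\BE$ for empirical risk minimization (ERM). Their main result (Theorem 5.6 there) is the following capacity limit: for a fixed confidence parameter,
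\begin{equation}\label{eq:old}
\BP\le\BE \quad\Longrightarrow\quad d^*\le 2.25\,d+o(1),
\end{equation}
where the last term vanishes as the two dimensions grow together, or as the sample size grows.

In this work, we give a simpler proof of Eq.~(\ref{eq:old}), which shows that in fact
\[
\BP\le\BE \quad\Longrightarrow\quad d^*<d.
\]
The idea is that $\BP$ splits the training error into two parts and pays a square-root penalty on each, while $\BE$ pays one such penalty on the whole. If $d^*\ge d$, then each part is charged at a dimension of at least $d$. Since $\sqrt a+\sqrt b\ge\sqrt{a+b}$, splitting then gains nothing. We also show that for every pair $d^*<d$ there is a learning problem in which $\BP$ is the smaller bound, so the limit is exact.

\section{RELATED WORK}

\citet{VV} introduced privileged learning together with the SVM+ algorithm. \citet{PV} formulated Privileged ERM and studied when it can attain fast rates. More recently, \citet{Pro} examined the assumptions behind guarantees for knowledge transfer from privileged features, and \citet{Bok} compared PAC-Bayesian bounds with and without such features.

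The closest work is \citet{SS}, whose setting and notation we adopt, and whose proof of Eq.~(\ref{eq:old}) is the only earlier one that we know. That proof first constructs a shattered set of size $d+d^*-2$ for an auxiliary loss class (their Lemma 5.1). It then derives an asymptotic inequality between three empirical error rates (their Lemma A.1). Lastly, it eliminates these rates to reach $\sqrt{1+\alpha}\,(1-1/\alpha)\le 1+o(1)$ for $\alpha=d^*/d$, and solves for $\alpha$. Our proof replaces these steps with a direct comparison of the two bounds. We keep two of their observations, and prove both below. One is the inequality between training errors in their Lemma 5.4. The other is the idea of holding the privileged coordinate fixed, which appears in the proof of their Lemma 5.1. They also noted that their \emph{sufficient} condition for $\BP\le\BE$ requires $d^*\le d$. Our result shows that every sufficient condition must do so.

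Bounding the VC dimension of a combination of classes by counting labelings is classical; see \citet{BEHW} and \citet{VW}. We use that method for a side result, Theorem~\ref{thm:vc}, and claim no novelty for it.

\section{PRELIMINARIES AND SETTING}

Let $\cX$ be the example domain and let $\cX^*$ be the privileged domain. Fix non-empty classes $\cH\subseteq\{0,1\}^{\cX}$ and $\Phi\subseteq\{0,1\}^{\cX^*}$, with finite VC dimensions $d:=\VC(\cH)$ and $d^*:=\VC(\Phi)$. The learner receives a sample $S=((x_i,x_i^*,y_i))_{i=1}^m$, drawn i.i.d.\ from a distribution $\cD$ over $\cX\times\cX^*\times\{0,1\}$. We write $\err(h,S)$ for the fraction of the sample on which $h(x_i)\ne y_i$, and $\err(h,\cD)$ for the probability of a mistake under $\cD$.

For $h\in\cH$ and $\phi\in\Phi$, define two losses on $\cX\times\cX^*\times\{0,1\}$:
\begin{align*}
f_{(h,\phi)}(x,x^*,y)&:=\mathbf 1[h(x)\ne y\ \vee\ \phi(x^*)=1],\\
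\ell^a_{(h,\phi)}(x,x^*,y)&:=\mathbf 1[h(x)\ne y\ \wedge\ \phi(x^*)=0].
\end{align*}
An example with $\phi(x^*)=1$ is called \emph{ignored}. Let $\cF$ be the class of all the functions $f_{(h,\phi)}$, let $\cL^a$ be the class of all the functions $\ell^a_{(h,\phi)}$, and denote $d_a:=\VC(\cL^a)$.

Standard ERM returns some $\hat h_{\mathrm{ERM}}\in\cH$ with the least training error, $\eerm:=\min_{h\in\cH}\err(h,S)$. Privileged ERM selects a pair $(\hat h,\hat\phi)$ that minimizes $\sum_{i} f_{(h,\phi)}(x_i,x_i^*,y_i)$, and returns $\hat h$. Its \emph{ignored weight} and \emph{unexplained error} are, respectively,
\[
\eig:=\frac1m\sum_{i=1}^m\mathbf 1[\hat\phi(x_i^*)=1],
\qquad
\eu:=\frac1m\sum_{i=1}^m\ell^a_{(\hat h,\hat\phi)}(x_i,x_i^*,y_i).
\]

Given $\delta\in(0,1)$, denote for $k\ge0$
\[
\Rf(k):=\frac{8k\log(m+1)+4\log(4/\delta)}{m}.
\]
This function is positive and increasing in $k$. The two bounds in Eq.~(\ref{eq:old}) are
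\begin{align*}
\BE&:=\eerm+\sqrt{\eerm\Rf(d)}+\Rf(d),\\
\BP&:=\eig+\eu+\sqrt{\eig\Rf(d^*)}+\sqrt{\eu\Rf(d_a)}+\Rf(d_a)+\Rf(d^*).
\end{align*}
The first is an upper bound on $\err(\hat h_{\mathrm{ERM}},\cD)$ with probability at least $1-\delta$ \citep[Corollary 5.2]{BBL}. The second is an upper bound on $\err(\hat h,\cD)$ with probability at least $1-2\delta$ \citep[Theorem 5.2]{SS}. These two facts motivate the comparison, but our proofs do not use them.

\section{VC-DIMENSION ANALYSIS}

In this section, we relate the dimensions of the loss classes to $d$ and $d^*$. The capacity limit needs only the following observation.

\begin{lemma}\label{lem:copy}
If $d^*\ge d$, then $d_a\ge d$.
\end{lemma}
\begin{proof}
The case $d=0$ is trivial. Otherwise $\Phi$ shatters some point $x_0^*$, so $\phi_0(x_0^*)=0$ for some $\phi_0\in\Phi$. Then $\ell^a_{(h,\phi_0)}(x,x_0^*,0)=h(x)$ for all $h\in\cH$ and $x\in\cX$. Hence, if $\cH$ shatters a set $C$, then $\cL^a$ shatters $C\times\{x_0^*\}\times\{0\}$.
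\end{proof}

In the other direction, \citet[Theorem 4.2]{SS} showed that $\VC(\cF)\le4\log_2(4e)(d+d^*+1)\approx13.77(d+d^*+1)$. We record that the classical counting method gives a shorter proof of this result, with a smaller constant. The count appears in Appendix~\ref{app:vc}, and nothing else in this work depends on it.

\begin{theorem}\label{thm:vc}
Both $\VC(\cF)$ and $d_a$ are at most $4.55\,(d+d^*)$.
\end{theorem}

\section{THE CAPACITY LIMIT OF PRIVILEGED ERM}

We now prove the main result, which implies Eq.~(\ref{eq:old}).

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, and let $S$ be any sample of size $m\ge1$. If $d^*\ge d$, then
\[
\BP\ \ge\ \BE+\Rf(d^*)\ >\ \BE.
\]
Consequently, if $\BP\le\BE$ then $d^*<d$.
\end{theorem}
\begin{proof}
Each training mistake of $\hat h$ is counted either in $\eig$ or in $\eu$, so
\begin{equation}\label{eq:split}
\eerm\le\err(\hat h,S)\le\eig+\eu.
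\end{equation}
Denote $r:=\Rf(d)$. We have $\Rf(d^*)\ge r$ by assumption, and $\Rf(d_a)\ge r$ by Lemma~\ref{lem:copy}. Applying these two inequalities, then $\sqrt a+\sqrt b\ge\sqrt{a+b}$, and then Eq.~(\ref{eq:split}), we get
\begin{align*}
\BP-\Rf(d^*)&\ge\eig+\eu+\sqrt{\eig\, r}+\sqrt{\eu\, r}+r\\
&\ge\eig+\eu+\sqrt{(\eig+\eu)\,r}+r\\
&\ge\eerm+\sqrt{\eerm\, r}+r=\BE.\qedhere
\end{align*}
\end{proof}

The next theorem shows that no further pair of dimensions can be ruled out. It uses a problem in which the privileged feature marks exactly the examples that $\cH$ must misclassify. This is an instance of the best-case scenario considered by \citet[Theorem 5.5]{SS}. The details are in Appendix~\ref{app:tight}.

\begin{theorem}\label{thm:tight}
For all integers $d>d^*\ge0$, there are classes $\cH,\Phi$ with $\VC(\cH)=d$ and $\VC(\Phi)=d^*$, and a distribution $\cD$, with the following property. For any fixed $\delta\in(0,1)$, with a probability that tends to $1$ as $m\to\infty$, every choice of minimizers satisfies $\BP<\BE<1$.
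\end{theorem}

\section{DISCUSSION}

Theorems~\ref{thm:main} and~\ref{thm:tight} show that the Privileged ERM bound can improve on the ERM bound exactly when $d^*<d$. The limit persists if the two confidence levels are made equal, since replacing $\delta$ by $\delta/2$ in $\BP$ only increases it.

The argument also depends little on the form of the bounds. Let $B(\varepsilon,k)$ be any error bound for training error $\varepsilon$ and dimension $k$ that is non-decreasing in both arguments and subadditive in $\varepsilon$. For $d^*\ge d$, the same three steps give
\[
B(\eig,d^*)+B(\eu,d_a)\ge B(\eig,d)+B(\eu,d)\ge B(\eig+\eu,d)\ge B(\eerm,d).
\]
Thus, improving the constants or the logarithmic factor in $\Rf$ cannot give an advantage to a large privileged class.

Like Eq.~(\ref{eq:old}), our results compare guarantees, and do not order the true errors of the two algorithms. A guarantee that benefits from a large privileged class would need further assumptions, or an analysis that does not bound the ignored weight and the unexplained error separately in this way.

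\appendix
\section{DEFERRED PROOFS}

This appendix proves the two supplementary results. Neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof Of The VC-Dimension Upper Bound}\label{app:vc}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Sauer's Lemma \citep{Sauer} states that a class of VC dimension $k$ induces at most $\sum_{i=0}^k\binom ni$ labelings on any set of at most $n$ points. By the binomial theorem,
\[
\sum_{i=0}^k\binom ni\le\sum_{i=0}^n\binom ni8^{k-i}=8^k(9/8)^n.
\]
Suppose that $\cF$ or $\cL^a$ shatters $n$ triplets $(x_i,x_i^*,y_i)$. In either case, the labeling given by a pair $(h,\phi)$ is determined by the values of $h$ on $x_1,\dots,x_n$ and of $\phi$ on $x_1^*,\dots,x_n^*$. Therefore $2^n\le8^{d+d^*}(9/8)^{2n}$, which gives
\[
n\le\frac{\log8}{\log(128/81)}\,(d+d^*)\le4.55\,(d+d^*).\qedhere
\]
\end{proof}

\subsection{Proof Of The Tightness Of The Limit}\label{app:tight}

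\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\cX:=\{0,1,\dots,d\}$, and let $\cX^*$ consist of two points $a,b$ and $d^*$ additional points. Define
\[
\cH:=\{h\in\{0,1\}^{\cX}\mid h(0)=0\},\qquad
\Phi:=\{\phi\in\{0,1\}^{\cX^*}\mid\phi(a)=1,\ \phi(b)=0\}.
\]
Then $\VC(\cH)=d$ and $\VC(\Phi)=d^*$. Since the domains are finite, so is $d_a$. Let $\cD$ give probability $1/4$ to $(0,a,1)$ and probability $3/4$ to $(0,b,0)$, and let $\hat p$ be the fraction of the sample that equals $(0,a,1)$.

Every $h\in\cH$ errs on exactly these examples, and every $\phi\in\Phi$ ignores exactly these examples. Hence $\eerm=\eig=\hat p$ and $\eu=0$ for every choice of minimizers, and so
\[
\BE-\BP=\sqrt{\hat p}\,\Big(\sqrt{\Rf(d)}-\sqrt{\Rf(d^*)}\Big)+\Rf(d)-\Rf(d^*)-\Rf(d_a).
\]
Denote $t_m:=8\log(m+1)/m$. As $m\to\infty$, we have $t_m\to0$ and $\Rf(k)/t_m\to k$ for every fixed $k\ge0$. By the law of large numbers, $\hat p\to1/4$ in probability. It follows that, in probability,
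\[
\frac{\BE-\BP}{\sqrt{t_m}}\to\frac{\sqrt d-\sqrt{d^*}}{2}>0
\qquad\text{and}\qquad
\BE\to\frac14.
\]
Thus the probability that $\BP<\BE<1$ tends to $1$.
\end{proof}

\end{document}
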